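\documentclass[fleqn,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A short cavity proof of the replica-symmetric solution of\\ supervised and unsupervised hetero-associative networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the replica-symmetric solution of the Three-Directional Associative Memory trained on noisy examples, obtained by Alessandrelli, Barra, Ladiana, Lepre and Ricci-Tersenghi. We compute the change in free energy caused by one more pattern and by one more neuron, and then add up these changes. One elementary lemma on reweighted measures gives both increments, for supervised and unsupervised learning alike, and it gives the self-consistency equations at the same time. The proof needs no hidden neurons, no interpolating system and no extremization. Replica symmetry is assumed only for the network itself, at the given values of the control parameters.
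\end{abstract}

\section{Introduction}\label{sec:intro}

An associative memory recalls a pattern by relaxing to a low-energy state close to it. For the Hopfield network \cite{Hopfield}, the theory of Amit, Gutfreund and Sompolinsky \cite{AGS} describes the quality of this recall through a few order parameters. Hetero-associative networks recall several linked patterns, one on each layer: two in Kosko's bidirectional memory \cite{Kosko} and three in the Three-Directional Associative Memory (TAM) of Agliari et al.\ \cite{TAM}.

Alessandrelli et al.\ \cite{source} studied a TAM that sees only corrupted examples of its patterns, with or without a teacher. Their main result is the quenched free energy of both protocols, with the self-consistency equations of the order parameters, under the replica-symmetric (RS) assumption and with a Gaussian model for the patterns that are not retrieved. They run a separate Guerra interpolation for each protocol. The supervised one requires three families of complex hidden neurons, six further overlaps, about twenty auxiliary constants and a $6\times6$ complex Gaussian integral. Concentration is assumed along the whole interpolation, and the equations are then obtained by extremization. Interpolation is also the method of the related works \cite{TAM,coop} and of the recent extension to many layers with dreaming \cite{dream}.

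Here we obtain the same result from two observations. A new pattern interacts with the network through only three Gaussian variables. A new neuron feels only one local field, because no layer is coupled to itself. In both cases the old Gibbs measure is reweighted by a function of finitely many variables, and a single lemma identifies the outcome. The free energy is the sum of the resulting increments, and the self-consistency equations say that the new neuron behaves like the old ones. The existence of the thermodynamic limit and the positivity of the determinant in the supervised formula, both taken for granted in \cite{source}, are part of the conclusion.

The underlying method is the cavity method \cite{MPV}, which is classical. Adding patterns and neurons in turn goes back to M\'ezard \cite{Mezard}. The closest earlier result is that of Pastur, Shcherbina and Tirozzi \cite{PST}, who derived the RS equations of the Hopfield model from the self-averaging of the Edwards--Anderson parameter; see also \cite{Talagrand,BG}. Summing increments is the scheme of Aizenman, Sims and Starr \cite{ASS}, applied to non-convex spin glasses in \cite{CM}. Our lemma is a variant of the usual truncation argument for cavity functionals \cite[Ch.~1]{Panchenko}. What we contribute is the reduction of both TAM protocols to this lemma. The proof is short because the lemma controls the truncation under the \emph{reweighted} measure, where symmetry supplies the bounds, and because two values of each increment (one per protocol) come out of the same computation. Free energies have lately been identified without any RS assumption for the Hopfield model \cite{Ali,CCM} and for non-convex multi-species spin glasses \cite{BM}. We do not use these much deeper results.

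Section~\ref{sec:model} describes the network and Section~\ref{sec:findings} states the theorem. Section~\ref{sec:appl} applies it to large datasets and to the network without Gaussian replacement. The proof of the theorem is in App.~\ref{app:cavity}, with two moment bounds in App.~\ref{app:moments}.

\section{Hebbian Learning on Three Layers}\label{sec:model}

The network has three layers $s_\ell\in\{-1,+1\}^{N_\ell}$, $\ell=1,2,3$, called $\sigma,\tau,\phi$ in \cite{source}. For each label $\mu=1,\dots,K$, the archetypes have independent Rademacher entries $\xi^\mu_{\ell i}$. The examples $X^{\mu a}_{\ell i}$, $a=1,\dots,M_\ell$, are obtained by multiplying $\xi^\mu_{\ell i}$ by independent signs of mean $r_\ell\in(0,1]$. In the unsupervised setting all the $M_\ell$ equal $M$. The dataset entropies are
\begin{equation}
\rho_\ell=\frac{1-r_\ell^2}{M_\ell r_\ell^2},\qquad
\rho_{\ell k}=\frac{1-r_\ell^2r_k^2}{M r_\ell^2r_k^2}.
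\end{equation}
A teacher sums the examples of each label, whereas without a teacher they stay separate. We therefore set
\begin{equation}
\text{(sup)}\quad x^\mu_{\ell i}=\frac{\sum_a X^{\mu a}_{\ell i}}{M_\ell r_\ell\sqrt{1+\rho_\ell}}\in\R,
\qquad
\text{(unsup)}\quad x^\mu_{\ell i}=\frac{(X^{\mu a}_{\ell i})_{a\le M}}{r_\ell\sqrt{M(1+\rho_\ell)}}\in\R^M .
\end{equation}
Let $G$ be the symmetric $3\times3$ matrix with zero diagonal and $(G_{12},G_{13},G_{23})=\beta(g_{\sigma\tau},g_{\sigma\phi},g_{\tau\phi})$. The inverse temperature $\beta>0$ and the real couplings $g$ are arbitrary. The two Hamiltonians \cite[Eqs.~(3.1), (3.4)]{source} then have the common form
\begin{equation}\label{eq:H}
-\beta\mathcal H(s)=\sum_{\mu=1}^K\sum_{\ell<k}\frac{G_{\ell k}}{\sqrt{N_\ell N_k}}\sum_{i,j}(x^\mu_{\ell i}\cdot x^\mu_{kj})\,s_{\ell i}s_{kj}.
\end{equation}
The \emph{thermodynamic limit} is the limit along any sequence of sizes such that
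\begin{equation}\label{eq:TL}
N_1\to\infty,\qquad \frac{K}{N_1}\to\gamma>0,\qquad \frac{N_\ell}{N_1}\to\lambda_\ell,\qquad(\lambda_1,\lambda_2,\lambda_3)=(1,\theta^{-2},\alpha^{-2}).
\end{equation}
We write $\gamma_\ell=\gamma/\lambda_\ell$ for the load of layer $\ell$.

\section{Theoretical Findings}\label{sec:findings}

The order parameters for the retrieval of label $1$ are the magnetizations along the archetype and along the examples, and the overlap of two configurations:
\begin{equation}
m_\ell=\frac1{N_\ell}\sum_i\xi^1_{\ell i}s_{\ell i},\qquad
n_\ell=\frac1{N_\ell}\sum_i x^1_{\ell i}s_{\ell i},\qquad
q_\ell(s,s')=\frac1{N_\ell}\sum_i s_{\ell i}s'_{\ell i}.
\end{equation}
As in \cite[Secs.~3.1, 3.2]{source}, we keep label $1$ unchanged, add fields $J_\ell\in\R$ along its archetypes, and replace the other labels by Gaussian noise. The partition function is $\mathcal Z=\sum_s e^{W(s)}$, with
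\begin{equation}\label{eq:W}
W(s)=\sum_{\ell<k}G_{\ell k}\sqrt{N_\ell N_k}\;n_\ell\cdot n_k+\sum_\ell J_\ell N_\ell m_\ell+\sum_{\mu=2}^K V(u^\mu(s)).
\end{equation}
The vectors $u^\mu\in\R^3$ and the function $V$ are
\begin{align}
&\text{(sup)} && u^\mu_\ell=\frac{1}{\sqrt{N_\ell}}\sum_i\varphi^\mu_{\ell i}s_{\ell i}, && V(u)=\tfrac12\,u\cdot Gu,\\
&\text{(unsup)} && u^\mu_{\ell k}=\frac1{\sqrt{N_\ell N_k}}\sum_{i,j}\varphi^\mu_{\ell i,kj}s_{\ell i}s_{kj}\quad(\ell<k), && V(u)=\sum_{\ell<k}c_{\ell k}u_{\ell k},
\end{align}
where the $\varphi$'s are independent standard Gaussians and
\[
c_{\ell k}=G_{\ell k}\sqrt{\frac{1+\rho_{\ell k}}{(1+\rho_\ell)(1+\rho_k)}}.
\]
We denote by $\omega$ the Gibbs average, by $s^1,s^2,\dots$ independent samples (replicas) from it, by $\E$ the average over the disorder, and we put $\av{\cdot}=\E\,\omega(\cdot)$. The quenched free energy is
\begin{equation}
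\mathcal A=\lim\frac1L\,\E\log\mathcal Z,\qquad
\frac1L=\frac13\sum_{\ell<k}\frac1{\sqrt{N_\ell N_k}},\qquad\text{so that}\quad \frac{N_1}L\to\varsigma=\frac{\alpha+\theta+\alpha\theta}3 .
\end{equation}

\begin{defin}[RS assumption]\label{def:RS}
There are constants $\bar n_\ell,\bar q_\ell$ such that, in the thermodynamic limit, $n_\ell\to\bar n_\ell$ and $q_\ell(s^1,s^2)\to\bar q_\ell$ in probability under $\av{\cdot}$.
\end{defin}

This is the assumption of \cite[Sec.~3]{source}, restricted to $n$ and $q$. Since $\av{q_\ell}=\E\,\omega(s_{\ell1})^2$, we have $\bar q_\ell\in[0,1]$.

The noise enters the solution through a number $\psi$ and three variances $p_\ell$. With $Q=\diag(\bar q_\ell)$, $D=I-Q$ and the symmetric matrix $\Gamma=G(I-DG)^{-1}$, they are
\begin{align}
&\text{(sup)} && \psi=-\tfrac12\log\det(I-DG)+\tfrac12\tr(Q\Gamma), && p_\ell=\sum_k\Gamma_{\ell k}^2\,\bar q_k,\label{eq:psiS}\\
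&\text{(unsup)} && \psi=\tfrac12\sum_{\ell<k}c_{\ell k}^2(1-\bar q_\ell\bar q_k), && p_\ell=\sum_kc_{\ell k}^2\,\bar q_k .\label{eq:psiU}
\end{align}
Let $(\xi_\ell,x_\ell)$ be distributed as $(\xi^1_{\ell1},x^1_{\ell1})$ and let $\cG$ be an independent standard Gaussian. The effective field on layer $\ell$ is
\begin{equation}\label{eq:Y}
Y_\ell=J_\ell\xi_\ell+h_\ell\cdot x_\ell+\sqrt{\gamma_\ell p_\ell}\;\cG,\qquad
h_\ell=\sum_kG_{\ell k}\sqrt{\lambda_k/\lambda_\ell}\;\bar n_k .
\end{equation}

\begin{theorem}[The RS solution of \cite{source}]\label{thm:main}
In either setting, suppose that the RS assumption holds. Then the limit $\mathcal A$ exists and
\begin{equation}\label{eq:A}
\frac{\mathcal A}{\varsigma}=\sum_\ell\lambda_\ell\,\E\log2\cosh Y_\ell-\sum_{\ell<k}G_{\ell k}\sqrt{\lambda_\ell\lambda_k}\;\bar n_\ell\cdot\bar n_k+\gamma\psi-\frac\gamma2\sum_\ell p_\ell(1-\bar q_\ell).
\end{equation}
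The limits $\bar m_\ell=\lim\av{m_\ell}$ also exist, and
\begin{equation}\label{eq:SC}
\bar m_\ell=\E[\xi_\ell\tanh Y_\ell],\qquad
\bar n_\ell=\E[x_\ell\tanh Y_\ell],\qquad
\bar q_\ell=\E\tanh^2Y_\ell .
\end{equation}
In the supervised setting $I-D^{1/2}GD^{1/2}$ is positive definite, so \eqref{eq:psiS} is well defined.
\end{theorem}

\begin{remark}[Zero field]\label{rem:J}
The theorem includes $J=0$, but there the global spin flip forces $\bar n_\ell=\bar q_\ell=0$. As usual, retrieval is seen by letting $J\to0$ after the thermodynamic limit. If RS holds along a sequence $J\to0$ and the order parameters converge, then \eqref{eq:A} and \eqref{eq:SC} hold at $J=0$ with their limiting values (App.~\ref{app:large}).
\end{remark}

We now translate the theorem into the notation of \cite{source}.\footnote{The formulas agree after correcting some misprints there. In the supervised case, a parenthesis is misplaced in the first line of (A.28), and the archetype factor in front of $\tanh$ is missing in (3.31). In the unsupervised case, the $\tau$--$\phi$ noise on the third layer should contain $\bar q^\tau$ and its own Gaussian, and the overlap equations should have the same argument as the magnetization equations. The extra prefactors $(1+\rho_\ell)^{-1/2}$ in the appendix's unsupervised equations for $\bar n$ and $\bar m$ should be deleted, as differentiating the free energy given there confirms.}

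\subsection{Supervised setting}

Write $\bar n_\ell=\sqrt{1+\rho_\ell}\,\nu_\ell$, so that $\nu_1,\nu_2,\nu_3$ are the magnetizations $\bar n^\sigma_{\xi^1},\bar n^\tau_{\eta^1},\bar n^\phi_{\chi^1}$ of \cite{source}. The determinant
\[
\Delta=\det(I-DG)=1-\sum_{\ell<k}G_{\ell k}^2(1-\bar q_\ell)(1-\bar q_k)-2G_{12}G_{13}G_{23}\prod_\ell(1-\bar q_\ell)
\]
is the quantity called $\det\mathbf C$ there. From $\partial_{\bar q_\ell}\log\Delta=\Gamma_{\ell\ell}$ and $\partial_{\bar q_\ell}\Gamma_{kk}=-\Gamma_{k\ell}^2$ we get
\begin{equation}
\psi=-\frac12\log\Delta+\frac1{2\Delta}\sum_\ell\bar q_\ell\,\partial_{\bar q_\ell}\Delta,\qquad p_\ell=-2\,\partial_{\bar q_\ell}\psi .
\end{equation}
Set $(p_1,p_2,p_3)=\frac\beta2(\bar p^{z},\bar p^{s^\dagger},\bar p^{w^\dagger})$. The first identity turns \eqref{eq:A} into \cite[Eq.~(A.28)]{source}. The second identity and \eqref{eq:SC} are the self-consistency equations that follow it.

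\subsection{Unsupervised setting}

The law of the model is invariant under a common permutation of the $M$ examples in the three layers. Hence all the components of $\bar n_\ell\in\R^M$ are equal, and we write them as $\sqrt{(1+\rho_\ell)/M}\,\nu_\ell$. Again the $\nu_\ell$ are the example magnetizations of \cite{source}. The last two terms of \eqref{eq:A} combine into
\begin{equation}
\frac\gamma2\sum_{\ell<k}c_{\ell k}^2(1-\bar q_\ell)(1-\bar q_k),
\end{equation}
so \eqref{eq:A} and \eqref{eq:SC} are the unsupervised free energy and equations of \cite[App.~A.1]{source}.

\section{Applications}\label{sec:appl}

\subsection{Large datasets}

The phase diagrams in \cite{source} are drawn from the following form of \eqref{eq:SC}, which is the same for both protocols apart from the value of $p_\ell$.

\begin{corollary}\label{cor:large}
Take $J=0$ in \eqref{eq:SC} and put
\[
A_\ell=\sum_kG_{\ell k}\sqrt{\frac{\lambda_k(1+\rho_k)}{\lambda_\ell(1+\rho_\ell)}}\;\nu_k,\qquad
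\tilde Y_\ell=A_\ell+\cG\sqrt{\rho_\ell A_\ell^2+\gamma_\ell p_\ell}.
\]
Up to errors that vanish as $M_\ell\to\infty$ at fixed $\rho_\ell$,
\begin{equation}
\bar m_\ell=\E\tanh\tilde Y_\ell,\qquad \bar q_\ell=\E\tanh^2\tilde Y_\ell,\qquad (1+\rho_\ell)\nu_\ell=\bar m_\ell+\rho_\ell A_\ell(1-\bar q_\ell).
\end{equation}
\end{corollary}

\subsection{The network without Gaussian replacement}

The same proof applies to the Hamiltonian \eqref{eq:H} itself, provided the labels $\mu\ge2$ are not retrieved. This goes beyond \cite{source} and is not needed for Theorem~\ref{thm:main}. Denote the supervised expressions \eqref{eq:psiS} by $\psi[G]$ and $p_\ell[G]$.

\begin{proposition}\label{prop:true}
Let $W=-\beta\mathcal H+\sum_\ell J_\ell N_\ell m_\ell$. Assume RS, and assume that for $\mu\ge2$ the moments $\av{|N_\ell^{-1/2}\sum_ix^\mu_{\ell i}s_{\ell i}|^4}$ stay bounded in the thermodynamic limit. In the supervised setting, Theorem~\ref{thm:main} holds unchanged. In the unsupervised setting, \eqref{eq:A} and \eqref{eq:SC} hold with
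\begin{equation}\label{eq:true}
\psi=\psi[G]+(M-1)\psi[\tilde G],\qquad p_\ell=p_\ell[G]+(M-1)p_\ell[\tilde G],
\end{equation}
where $\tilde G_{\ell k}=G_{\ell k}\sqrt{\kappa_\ell\kappa_k}$ and $\kappa_\ell=\rho_\ell/(1+\rho_\ell)$.
\end{proposition}

The splitting in \eqref{eq:true} comes from diagonalizing the covariance of the examples, as is done for one-layer networks in \cite{spectral,semi}. The identity $\rho_{\ell k}=\rho_\ell+\rho_k+M\rho_\ell\rho_k$ gives $G_{\ell k}^2+(M-1)\tilde G_{\ell k}^2=c_{\ell k}^2$. Thus \eqref{eq:psiU} is the term of order $\beta^2$ in \eqref{eq:true}, at fixed $\bar q$.

\section{Conclusions and Outlook}

The RS solution of the TAM follows, for both learning protocols, from the effect of one more pattern and one more neuron. Under the hypotheses of Proposition~\ref{prop:true}, the Gaussian replacement gives the exact formulas with a teacher and a second-order truncation of the noise terms without one.

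As in \cite{source}, replica symmetry is a hypothesis. We have not determined the region where it holds, nor which solution of \eqref{eq:SC} is selected when there are several. The signal-to-noise estimates and the simulations of \cite{source} do not depend on the free-energy computation and have not been revisited.

\appendix

\section{Proofs under the RS Assumption}

\subsection{Replica symmetric cavity computation}\label{app:cavity}

Limits are taken along a sequence \eqref{eq:TL}, and $C$ denotes constants that do not depend on the size. Write $W(s)=\frac12s\cdot Ts+\sum_\ell J_\ell N_\ell m_\ell$, where $T$ is the symmetric synaptic matrix, with zero diagonal blocks. We use two bounds that do not need RS and are proved in App.~\ref{app:moments}:
\begin{equation}\label{eq:bounds}
\E\|T\|^2\le C,\qquad \av{|u^\mu|^4}\le C .
\end{equation}
Here $\|\cdot\|$ is the operator norm.

\begin{lemma}[Reweighting]\label{lem:tilt}
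For each size, let $\omega$ be a random probability measure on a finite set and $y$ a random $\R^d$-valued function on that set. Fix a continuous $F:\R^d\to\R$, and let $\omega'$ be the probability measure proportional to $e^{F(y)}\omega$. Suppose that:
\begin{enumerate}
\item[(i)] for every $j$, the law of $(y(s^a))_{a\le j}$ under $\E\,\omega^{\otimes j}$ converges to that of $(z+w^a)_{a\le j}$, where $z,w^1,w^2,\dots$ are independent and the $w^a$ are copies of a vector $w$;
\item[(ii)] $\E\,\omega(F(y)^2)$ and $\E\,\omega'(F(y)^2+|y|^2)$ are bounded.
\end{enumerate}
Then $\Lambda=\E_we^{F(z+w)}$ is almost surely finite, and $\E\log\omega(e^{F(y)})\to\E\log\Lambda$. Under $\E\,\omega'^{\otimes2}$, the pair $(y(s^1),y(s^2))$ converges in law to a pair whose members, given $z$, are independent with the law of $z+w$ reweighted by $e^{F(z+w)}/\Lambda$.
\end{lemma}

\begin{proof}
Write $\omega(f)$ for $\omega(f(y))$. For bounded continuous $f_1,\dots,f_k$, each mixed moment of the $\omega(f_i)$ is an average over finitely many replicas. By (i) and the method of moments,
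\begin{equation}\label{eq:conv}
(\omega(f_i))_{i\le k}\longrightarrow(\E_wf_i(z+w))_{i\le k}\quad\text{in law}.
\end{equation}
We extend this to the functions $f_ie^F$. Take continuous compactly supported cutoffs $0\le\chi_R\uparrow1$, with $\chi_R=1$ on the ball of radius $R$. By (ii), $\E\,\omega'(1-\chi_R)\le C/R^2$. Since $\omega(e^F)=\omega(\chi_Re^F)/\omega'(\chi_R)$, Markov's inequality gives
\[
\mathbb P\big(\omega(e^F)>2\sup\chi_Re^F\big)\le 2C/R^2 .
\]
Thus $\omega(e^F)$ is tight. The same tail bound holds for the smaller variables $\omega(\chi_{R'}e^F)$, hence for their limits in law, hence for $\Lambda$ by monotone convergence. So $\Lambda<\infty$ almost surely. Moreover,
\[
|\omega(f_ie^F)-\omega(f_i\chi_Re^F)|\le\|f_i\|_\infty\,\omega(e^F)\,\omega'(1-\chi_R)
\]
tends to zero in probability as $R\to\infty$, uniformly in the size. The corresponding difference under $\E_w$ tends to zero by dominated convergence. Therefore \eqref{eq:conv} holds for the $f_ie^F$.

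As $\Lambda>0$, the variables $\log\omega(e^F)$ and $\omega'(f_1)\omega'(f_2)$ converge in law to the corresponding expressions in $\E_w$. Their means converge too. Indeed, the second is bounded, and the first lies between $\omega(F)$ and $\omega'(F)$ by Jensen's inequality, so it is bounded in $L^2$ by (ii).
\end{proof}

We now prove Theorem~\ref{thm:main}. Put $\Phi(N_1,N_2,N_3,K)=\E\log\mathcal Z$.

\subsubsection*{Step 1: adding a pattern}

Let $\omega$ be the Gibbs measure without label $K$, and take $y=u^K$ and $F=V$. Then $\omega'$ is the full Gibbs measure. Given the replicas, the three components of $y$ are independent centred Gaussian processes, with covariances $q_\ell(s^a,s^b)$ in the supervised case and $q_\ell(s^a,s^b)q_k(s^a,s^b)$ in the unsupervised case. So RS gives (i), with
\[
z\sim\mathcal N(0,Q),\qquad w\sim\mathcal N(0,D),\qquad D=I-Q,
\]
where in the unsupervised case $Q$ stands for $\diag(\bar q_\ell\bar q_k)_{\ell<k}$. Condition (ii) holds because $y$ is a standard Gaussian under $\E\,\omega$ and satisfies \eqref{eq:bounds} under $\E\,\omega'$. Let $(u,u')$ be the limiting pair given by the lemma.

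\emph{Supervised case.} The finiteness of $\Lambda$ means that $I-D^{1/2}GD^{1/2}$ is positive definite. Completing the square, and using $(I-DG)^{-1}=I+D\Gamma$, we find
\[
\Lambda=\det(I-DG)^{-1/2}e^{z\cdot\Gamma z/2},\qquad u\mid z\sim\mathcal N\big((I+D\Gamma)z,\,(I+D\Gamma)D\big).
\]
Given $z$, the vectors $v=Gu$ and $v'=Gu'$ thus have mean $\Gamma z$ and covariance $\Gamma DG=\Gamma-G$. Also $\E[vu^{\mathsf T}]=\Gamma Q(I+\Gamma D)+\Gamma D=\Gamma+\Gamma Q\Gamma D$. Since $G_{\ell\ell}=0$, the number $d_\ell=\Gamma_{\ell\ell}$ is nonnegative, and
\begin{equation}\label{eq:momS}
\E[v_\ell v'_\ell]=p_\ell,\qquad \E[v_\ell^2]=p_\ell+d_\ell,\qquad \E[u_\ell v_\ell]=d_\ell+(1-\bar q_\ell)p_\ell .
\end{equation}

\emph{Unsupervised case.} Here $V$ is linear, so $\Lambda=e^{V(z)+\psi}$ and $\E u_{\ell k}=c_{\ell k}(1-\bar q_\ell\bar q_k)$. With $u_{k\ell}=u_{\ell k}$ and $d_\ell=\sum_kc_{\ell k}^2(1-\bar q_k)$, this gives
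\begin{equation}\label{eq:momU}
\E\sum_{k\ne\ell}c_{\ell k}u_{\ell k}=d_\ell+(1-\bar q_\ell)p_\ell .
\end{equation}

In both cases $\E\log\Lambda=\psi$, and therefore
\begin{equation}\label{eq:incK}
\Phi(\dots,K)-\Phi(\dots,K-1)\to\psi .
\end{equation}

The same argument gives a law of large numbers. For every polynomial $f$ of degree at most two,
\begin{equation}\label{eq:LLN}
\frac1K\sum_{\mu\ge2}f^\mu\to\E f(u,u')\quad\text{in probability under }\av{\cdot},\qquad f^\mu=f(u^\mu(s^1),u^\mu(s^2)).
\end{equation}
To see this, remove two labels and apply the lemma to $y=(u^{K-1},u^K)$. The weight factorizes, so the limit consists of two independent copies of $(u,u')$. For bounded continuous $f$, the exchangeability of the labels then gives $\av{f^\mu}\to\E f$ and $\av{f^\mu f^{\mu'}}\to(\E f)^2$ for $\mu\ne\mu'$, which proves \eqref{eq:LLN}. For quadratic $f$, clipping at $\pm R$ changes either side by at most $C/R$ in mean, by \eqref{eq:bounds}.

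\subsubsection*{Step 2: adding a neuron}

Add a neuron $s_0$ to layer $\ell$, with fresh data $(\xi_\ell,x_\ell)$ for label $1$ and fresh Gaussians for the other labels. The old synapses of this layer are multiplied by $\sqrt{N_\ell/(N_\ell+1)}$. Hence the new exponent is exactly
\[
W(s)-U(s)+s_0B(s),
\]
where
\begin{align*}
U(s)&=\Big(1-\sqrt{\tfrac{N_\ell}{N_\ell+1}}\Big)\Big[\sum_kG_{\ell k}\sqrt{N_\ell N_k}\;n_\ell\cdot n_k+\sum_{\mu\ge2}V_\ell(u^\mu)\Big],\\
B(s)&=J_\ell\xi_\ell+x_\ell\cdot\sum_kG_{\ell k}\sqrt{\tfrac{N_k}{N_\ell+1}}\;n_k+\zeta(s).
\end{align*}
Here $V_\ell$ collects the terms of $V$ that involve layer $\ell$, and $\zeta$ is linear in the fresh Gaussians. Given the old disorder, $\zeta$ is a centred Gaussian process independent of $(\xi_\ell,x_\ell)$. Writing $S$ for its covariance and $v^\mu=Gu^\mu$, we have
\begin{align*}
&\text{(sup)} && V_\ell(u)=u_\ell(Gu)_\ell, && S(s,s')=\frac1{N_\ell+1}\sum_{\mu\ge2}v^\mu_\ell(s)v^\mu_\ell(s'),\\
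&\text{(unsup)} && V_\ell(u)=\sum_{k\ne\ell}c_{\ell k}u_{\ell k}, && S(s,s')=\frac{K-1}{N_\ell+1}\sum_kc_{\ell k}^2\,q_k(s,s').
\end{align*}
The prefactor in $U$ is asymptotic to $1/(2N_\ell)$. In both settings, RS, \eqref{eq:LLN} and the moments \eqref{eq:momS}, \eqref{eq:momU} give the limits in probability
\begin{equation}\label{eq:limits}
S(s^a,s^b)\to\gamma_\ell(p_\ell+d_\ell\delta_{ab}),\qquad
U\to\bar U=\tfrac12h_\ell\cdot\bar n_\ell+\tfrac12\gamma_\ell\big(d_\ell+(1-\bar q_\ell)p_\ell\big).
\end{equation}

Apply the lemma to the product of the old Gibbs measure and the uniform law of $s_0$, with $y=(s_0,B,U,\xi_\ell,x_\ell)$ and $F=s_0B-U$. Then $\omega'$ is the Gibbs measure of the enlarged network. By \eqref{eq:limits}, condition (i) holds with
\[
z=(0,Y_\ell,\bar U,\xi_\ell,x_\ell),\qquad w=(\varepsilon,\sqrt{\gamma_\ell d_\ell}\,\cG',0,0,0),
\]
where $\varepsilon$ is a uniform sign and $\cG'$ an independent standard Gaussian.

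For (ii), note that $|U|\le C\|T\|$ for every configuration, so only $B$ needs attention. Before reweighting, $B-\zeta$ is bounded and $\zeta$ has second moment $\av{S(s,s)}\le C$. After reweighting, $B-J_\ell\xi_\ell$ is the new neuron's entry of $T's'$, where $T'$ and $s'$ are the enlarged matrix and configuration. The neurons of a layer are exchangeable, so this entry has second moment at most $\E\|T'\|^2|s'|^2/(N_\ell+1)\le C$.

Averaging over $w$ gives $\Lambda=\cosh(Y_\ell)\exp(\frac12\gamma_\ell d_\ell-\bar U)$, in which $d_\ell$ cancels. Restoring the factor $2$ from the sum over $s_0$, we obtain
\begin{equation}\label{eq:incN}
\Phi(\dots,N_\ell+1,\dots)-\Phi(\dots,N_\ell,\dots)\to
\psi_\ell:=\E\log2\cosh Y_\ell-\tfrac12h_\ell\cdot\bar n_\ell-\tfrac12\gamma_\ell p_\ell(1-\bar q_\ell).
\end{equation}
The lemma also says that, in the limit and given $z$, two replicas of the new neuron are independent with mean $\tanh Y_\ell$. In the enlarged network, exchangeability gives
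\[
\av{m_\ell}=\av{\xi_\ell s_0},\qquad \av{n_\ell}=\av{x_\ell s_0},\qquad \av{q_\ell}=\av{s_0^1s_0^2}.
\]
All these variables are bounded, so passing to the limit proves \eqref{eq:SC}.

\subsubsection*{Step 3: summing the increments}

Fix $\delta>0$. The limits \eqref{eq:incK} and \eqref{eq:incN} hold along every sequence \eqref{eq:TL}. Hence each increment is within $\delta$ of its limit whenever the sizes are large enough and their ratios are close enough to those in \eqref{eq:TL}. Join $(1,1,1,1)$ to $P=(N_1,N_2,N_3,K)$ through the points $\lceil tP\rceil$, $0<t\le1$, raising one coordinate at a time. For large $P$, all steps qualify except a bounded number of initial ones, which contribute $O(1)$. As $\delta$ is arbitrary,
\[
\Phi(P)=K\psi+\sum_\ell N_\ell\psi_\ell+o(N_1).
\]
Dividing by $L$ gives $\mathcal A=\varsigma(\gamma\psi+\sum_\ell\lambda_\ell\psi_\ell)$, which is \eqref{eq:A}. \qed

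\subsection{Zero field and large dataset limit}\label{app:large}

\begin{proof}[Proof of Remark~\ref{rem:J}]
Since $|\partial_{J_\ell}\log\mathcal Z|\le N_\ell$, the free energy is Lipschitz in $J$, uniformly in the size. The right-hand sides of \eqref{eq:A} and \eqref{eq:SC} are continuous, provided that in the supervised case $\Delta$ stays away from zero. It does: $\Gamma_{\ell\ell}\ge0$, \eqref{eq:incK} and Jensen's inequality give $-\frac12\log\Delta\le\psi\le\limsup\av{V(u^K)}$, and the bounds \eqref{eq:bounds} do not depend on $J$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
Let $t_\ell=\xi^1_{\ell1}\sum_aX^{1a}_{\ell1}/(M_\ell r_\ell)$, which has mean $1$ and variance $\rho_\ell$. In both settings $h_\ell\cdot x_\ell=\xi_\ell A_\ell t_\ell$. With $Y'_\ell=A_\ell t_\ell+\sqrt{\gamma_\ell p_\ell}\,\cG$, the equations \eqref{eq:SC} become
\[
\bar m_\ell=\E\tanh Y'_\ell,\qquad(1+\rho_\ell)\nu_\ell=\E[t_\ell\tanh Y'_\ell],\qquad\bar q_\ell=\E\tanh^2Y'_\ell .
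\]
In particular $|\nu_\ell|\le1$, so $A_\ell$ is bounded. By the central limit theorem, $t_\ell$ converges in law to $1+\sqrt{\rho_\ell}\,\cG'$, and it is bounded in $L^2$. As functions of $t_\ell$, the averages of $\tanh Y'_\ell$ and $\tanh^2Y'_\ell$ over $\cG$ are bounded and Lipschitz, uniformly in $p_\ell$. We may therefore replace $t_\ell$ by its limit, with a vanishing error. Gaussian integration by parts in $\cG'$ gives the equation for $\nu_\ell$, and merging the two Gaussians gives $\tilde Y_\ell$.
\end{proof}

\subsection{Non-Gaussian noise}

\begin{proof}[Proof of Proposition~\ref{prop:true}]
The supervised exponent is \eqref{eq:W} with $\varphi^\mu_{\ell i}$ replaced by $x^\mu_{\ell i}$. These entries are independent, bounded and centred, with variance one. The proof of the first bound in \eqref{eq:bounds} covers them, and the second bound is now a hypothesis. The fourth moment of $u^K$ before reweighting is bounded, as for any normalized sum of such entries. It remains to check (i). Conditionally on the old disorder and the replicas, the multivariate Lyapunov central limit theorem gives the same limits as before. In Step 1 the summands are $O(N_\ell^{-1/2})$. In Step 2 the Lyapunov sum $N_\ell^{-2}\sum_\mu|v_\ell^\mu(s^a)|^4$ has mean $O(1/N_\ell)$.

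In the unsupervised case, the covariance matrix of $x^\mu_{\ell i}$ has eigenvalue $1$ on $(1,\dots,1)$ and $\kappa_\ell$ on its orthogonal complement. Choose one orthonormal eigenbasis for all layers, and rescale the coordinates to variance one (if $\kappa_\ell=0$, use independent signs for the vanishing coordinates). Each label $\mu\ge2$ then contributes $M$ terms of supervised type, one with matrix $G$ and $M-1$ with matrix $\tilde G$. The preceding bounds apply to each term. Entries of different terms are uncorrelated, so the terms have independent Gaussian limits in Step 1, and $\log\Lambda$ is the sum of their contributions. For the same reason $S$ is the sum of their covariances in Step 2, and $V_\ell$ is additive by definition. Thus $\psi$, $p_\ell$ and $d_\ell$ add up, and the rest of the proof is unchanged.
\end{proof}

\section{Bounds on the Moments of the Synaptic Matrix and of the Noise}\label{app:moments}

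We prove \eqref{eq:bounds}. We use one standard estimate \cite[Thm.~4.4.5]{Vershynin}. If an $m\times n$ matrix $\varphi$ has independent centred entries that are standard Gaussian or uniformly bounded, then $\mathbb P(\|\varphi\|>C(\sqrt m+\sqrt n+t))\le2e^{-t^2}$ for all $t>0$. In particular,
\begin{equation}\label{eq:norm}
\E\|\varphi\|^4\le C(m+n)^2 .
\end{equation}
Label $1$ contributes entries of size $O(1/N_1)$ to $T$, hence a matrix of bounded norm. Only the noise remains.

\subsection*{Supervised setting}

Let $\varphi_\ell=(\varphi^\mu_{\ell i})$, a $(K-1)\times N_\ell$ matrix. The noise blocks of $T$ are $G_{\ell k}\varphi_\ell^{\mathsf T}\varphi_k/\sqrt{N_\ell N_k}$, so \eqref{eq:norm} gives the first bound. Multiplying the three matrices $\varphi_\ell$ on the left by the same orthogonal matrix preserves their law and leaves the Gibbs measure unchanged. Under $\av{\cdot}$, the vector $(u^\mu_\ell)_{\mu\ge2}=\varphi_\ell s_\ell/\sqrt{N_\ell}$ therefore has a rotation-invariant law. Its length is at most $\|\varphi_\ell\|$, so
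\[
\av{(u_\ell^\mu)^4}\le\frac{3\,\E\|\varphi_\ell\|^4}{(K-1)(K+1)}\le C .
\]

\subsection*{Unsupervised setting}

The noise blocks of $T$ have independent centred Gaussian entries of variance $O(1/N_1)$, so \eqref{eq:norm} gives the first bound. Let $\omega$ be the Gibbs measure without label $\mu$, and write $V=V(u^\mu)$. Since $1/\omega(e^V)\le\omega(e^{-V})$, the Cauchy--Schwarz inequality gives
\[
\av{|u^\mu|^4}=\E\,\frac{\omega(|u^\mu|^4e^{V})}{\omega(e^{V})}\le\big(\E\,\omega(|u^\mu|^8e^{2V})\big)^{1/2}\big(\E\,\omega(e^{-2V})\big)^{1/2}.
\]
Under $\E\,\omega$ the vector $u^\mu$ is a standard Gaussian, and $V$ is linear. The right-hand side is thus a finite constant. \qed

\end{document}
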